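# Simultaneous Strassen–Dudley couplings and common scenarios for robust sampled problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Strassen–Dudley theorem couples two measures that are close in the Prohorov metric $\rho_p$ so that their samples are close. We ask how much of this survives when a single coupling must serve every pair of probability measures on $\mathbf R^m$. We construct random vectors $X_Q\sim Q$ on one probability space such that, for all $Q,Q'$,
$$\int_0^1 r\,\mathbb P(|X_Q-X_{Q'}|>r)^2\,dr\le C_m\,\rho_p(Q,Q')^2 .$$
For $m\ge2$ we prove a matching converse at every combination of scales. In particular, measures on the unit ball at Prohorov distance at most $\beta$ can be coupled simultaneously at expected distance $O(\beta\sqrt{\log(1/\beta)})$, and this order is optimal. Earlier multiscale couplings give $\beta\log(1/\beta)$. As an application we determine how much a robust sampled problem must change when its central measure is revised.

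## 1 Introduction

Consider a decision problem with a constraint $f(x,h)\le0$, where the law of the parameter $h\in\mathbf R^m$ is only known to lie within Prohorov distance $\lambda$ of a central measure $Q$. Erdoğan and Iyengar [7] approximate the resulting ambiguous chance constrained problem by the *robust sampled problem*
$$\begin{array}{ll}\min & c^Tx\\ \text{s.t.}& f(x,z)\le0\quad\text{whenever } |z-H_i|\le\lambda,\quad i=1,\dots,N,\\ &x\in\mathcal X,\end{array}\tag{1}$$
where the scenarios $H_i$ are drawn independently from $Q$. Their analysis uses two coupling results [7, Theorems 4 and 5]. If $\rho_p(Q,Q')\le\beta$, then $H\sim Q$ and $H'\sim Q'$ can be coupled so that $\mathbb P(|H-H'|>\beta)\le\beta$. If both measures live on the unit ball, one can also achieve
$$\mathbb E|H-H'|\le3\beta.\tag{2}$$

Couplings are defined in [7] for arbitrary collections of random variables, but both results concern one pair at a time. Can a single coupling serve all pairs? The question arises whenever the central measure is re-estimated. One would like to fix the random seeds behind (1) once, so that nearby central measures produce nearby problems regardless of the order in which they are visited.

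Several kinds of simultaneous coupling are known. Blackwell and Dubins [2] constructed one that is continuous under weak convergence, without a rate. For total variation, all pairs can be served at the loss of a factor 2 [12, 1]. For transportation costs, Charikar [4] and Indyk and Thaper [11] work one scale at a time and lose the number of scales. The closest work is that of Li and Anantharam [13]. For the cost $|x-y|^q$, $0<q<1$, they couple all measures on $\mathbf R^m$ within a factor $O(m^{q/2}/(1-q))$ of the pairwise optimum. Optimizing over $q$ gives a simultaneous version of (2) with bound $O(\beta\log(1/\beta))$.

Relative to the Wasserstein metric $W_1$, a logarithmic loss is unavoidable. Improving on Naor and Schechtman [16], recent work [8, 9] shows that $W_1$ on the grid $\{0,\dots,s\}^m$, $m\ge2$, has $L_1$-distortion $\Omega(\log s)$. Every simultaneous coupling on the grid therefore loses this factor. We show that the situation is different for the Prohorov metric and for $W_2$. We obtain three results.

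(a) We construct a coupling that satisfies the inequality in the abstract (Theorem 2). The earlier constructions allow a loss of order $\beta$ at each scale. In ours, the *squares* of the losses sum to $O(\beta^2)$. The new ingredient is a shift, applied at each scale, that makes the finer samplers follow the motion of the measure.

(b) For $m\ge2$, every sequence of losses whose squares sum to $\beta^2$ can be forced on every coupling, up to an absolute constant (Theorem 3).

(c) Consequently one coupling is optimal, up to constants, for all doubling costs. The simultaneous form of (2) has exact order $\beta\sqrt{\log(1/\beta)}$, and a cost $\psi$ admits a bound $O(\beta)$ if and only if $\int_0^1\psi(r)^2r^{-3}dr<\infty$.

Section 2 fixes notation and Section 3 collects standard tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 derives the optimal rates and applies them to (1), and Section 7 lists open questions.

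## 2 Notation

We write $|\cdot|$ for the Euclidean norm and put $\sigma_j=2^{-j}$. From now on $C$ and $c$ denote positive constants that depend only on $m$, unless stated otherwise, and may change from line to line. A *simultaneous coupling* is a family $\{X_Q\}$ of random vectors on one probability space, indexed by the Borel probability measures on $\mathbf R^m$, with $X_Q\sim Q$.

## 3 Probability metrics, Poisson sampling and smoothing

The Prohorov distance $\rho_p(Q,Q')$ is the infimum of those $\epsilon$ for which $Q(A)\le Q'(A^\epsilon)+\epsilon$ for all Borel sets $A$, where $A^\epsilon$ is the $\epsilon$-neighborhood of $A$. The Wasserstein distance $W_s(Q,Q')$, $1\le s\le\infty$, is the infimum of $\|H-H'\|_{L^s}$ over couplings of $Q$ and $Q'$.

**Theorem 1 (Strassen–Dudley [17, 5])** *If $\rho_p(Q,Q')\le\beta$, there is a coupling with $\mathbb P(|H-H'|>\beta)\le\beta$.*

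To treat $\rho_p$ and $W_2$ together, define
$$\rho_*(Q,Q')=\inf\big\{\|(H'-H)\mathbf 1_{B^c}\|_{L^2}+\mathbb P(B)\big\},\tag{3}$$
where the infimum is over couplings $(H,H')$ and events $B$. Theorem 1 gives $\rho_*\le2\rho_p$, and taking $B=\emptyset$ gives $\rho_*\le W_2$.

We use the Poisson functional representation [14, 13, 1]. Let $\Pi$ be a unit-rate Poisson process on $\mathbf R^m\times(0,\infty)$. For a weight $g\ge0$ with $0<\int g<\infty$, let $\Pi(g)$ be the first coordinate of the point $(z,s)\in\Pi$ that minimizes $s/g(z)$. Then $\Pi(g)$ has density $g/\int g$.

**Lemma 1** *For two weights $g$ and $g'$,*
$$\mathbb P\big(\Pi(g)\in dz,\ \Pi(g')\ne\Pi(g)\big)\le\frac1{\int g}\Big(|g-g'|(z)+\frac{g(z)}{\int g}\int|g-g'|\Big)dz .$$

**Proof:** By the Mecke formula, the density of the event $\Pi(g)=\Pi(g')=z$ is
$$\Big(\int\max\Big\{\frac{g(y)}{g(z)},\frac{g'(y)}{g'(z)}\Big\}dy\Big)^{-1}\ge\frac{\min(g,g')(z)}{\int\max(g,g')}\ge\frac{\min(g,g')(z)}{\int g}\Big(1-\frac{\int|g-g'|}{\int g}\Big).$$
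Subtract this from $g(z)/\int g$. ■

We also need a positive band-limited kernel.

**Lemma 2** *There are an even probability density $\varphi$ and a function $\chi:\mathbf R^m\to\mathbf R^m$ with*
$$ce^{-\sqrt{|z|}}\le\varphi(z)\le Ce^{-\sqrt{|z|}},\qquad\nabla\varphi=\chi*\varphi,\qquad\int|\chi(z)|e^{2\sqrt{|z|}}dz<\infty .$$

**Proof:** There are compactly supported cutoff functions of Gevrey class $3/2$ [10, §§1.3–1.4]. Their Fourier transforms, and the gradients of these transforms, are $O(e^{-c|z|^{2/3}})$. Choose two such transforms: a real, even $a\neq0$ with $\hat a$ supported in the unit ball, and $\chi_0$ with $\hat\chi_0=1$ on the ball of radius 2. Let $\varphi$ be proportional to $a^2*e^{-\sqrt{|\cdot|}}$. Subadditivity of the square root gives the two-sided bound. Since $\hat\varphi$ is supported in the ball of radius 2, we have $\varphi=\chi_0*\varphi$. Take $\chi=\nabla\chi_0$. ■

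It follows that $\varphi(z+z')\le Ce^{\sqrt{|z'|}}\varphi(z)$, and that each derivative of $\varphi$ is bounded by a multiple of $\varphi$.

## 4 A simultaneous coupling

**Theorem 2** *There is a simultaneous coupling on $\mathbf R^m$ such that, for all $Q$ and $Q'$,*
$$\int_0^1r\,\mathbb P(|X_Q-X_{Q'}|>r)^2\,dr\le C\rho_*(Q,Q')^2.\tag{4}$$

Until the last paragraph of the proof, all measures $Q$ are finitely supported.

### 4.1 Construction

As in [13], and as in stochastic localization [6], we reach a sample of $Q$ through observations of increasing accuracy.

Put $\varphi_j=\sigma_j^{-m}\varphi(\cdot/\sigma_j)$ and define $\chi_j$ likewise. Let $H\sim Q$ and $\xi_j\sim\varphi_j$, $j\ge0$, be independent. Let $\Phi_j$ be the density of $\sum_{i\ge j}\xi_i$, and put $p_j=\Phi_j*Q$. By Lemma 2,
$$p_j(y+z)\le Ce^{\sqrt{|z|/\sigma_j}}p_j(y),\qquad|\nabla p_j|\le Cp_j/\sigma_j,\qquad\nabla\Phi_j=\sigma_j^{-1}\chi_j*\Phi_j.\tag{5}$$
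The *free chain* $Y_j=H+\sum_{i\ge j}\xi_i$ is Markov and converges to $H$. Given $Y_j=y$, its increment $Z_j=Y_{j+1}-Y_j=-\xi_j$ has density
$$q_j(y,z)=\varphi_j(z)\,p_{j+1}(y+z)/p_j(y).$$
Define the score $S_j(y,z)=\nabla_y\log q_j(y,z)$. We adjoin to the free chain conditionally independent variables $Z_j'\sim q_j(Y_j,\cdot)$. Probability and expectation in this *free model* are denoted by $\mathsf P$ and $\mathsf E$.

The coupling itself uses bounded noise. Fix a smooth even function $\gamma:\mathbf R^m\to[0,1]$ that equals 1 for $|z|\le\frac12$ and 0 for $|z|\ge1$. Put
$$\gamma_j(z)=\gamma(z/\sigma_j^{3/4}),\qquad\Gamma_j=\prod_{i\ge j}\gamma_i(\xi_i),\qquad\eta_j(y)=\mathsf E[\Gamma_j\mid Y_j=y].$$
The number $\mathsf E\Gamma_0$ is positive and depends only on $m$. Reweighting the free chain by $\Gamma_0/\mathsf E\Gamma_0$ gives the *truncated chain*. Its limit still has law $Q$, because $\Gamma_0$ is independent of $H$. Its initial density is proportional to $p_0\eta_0$, and its increment density is proportional to
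$$\tilde q_j(y,z)=q_j(y,z)\gamma_j(z)\eta_{j+1}(y+z),\qquad\text{where }\int\tilde q_j(y,z)\,dz=\eta_j(y).$$

Take independent Poisson processes $\Pi,\Pi_j,\Pi'_j$, $j\ge0$, the same for all $Q$. Let $\kappa>0$ be a constant, fixed after Lemma 3. The *run* for $Q$ is defined by $Y_0=\Pi(p_0\eta_0)$ and
$$\begin{aligned}Z_j'&=\Pi'_j\big(q_j(Y_j,\cdot)\big),& b_j&=\kappa\sigma_j^2S_j(Y_j,Z_j'),\\ U_j&=\Pi_j\big(\tilde q_j(Y_j,b_j+\cdot)\big),\qquad& Y_{j+1}&=Y_j+b_j+U_j .\end{aligned}\tag{6}$$
Whatever the value of $b_j$, the increment $Z_j=b_j+U_j$ has density proportional to $\tilde q_j(Y_j,\cdot)$. Thus $(Y_j)$ is the truncated chain, and $X_Q=\lim_jY_j$ has law $Q$. The shift $b_j$ affects only the dependence between runs for different measures.

### 4.2 Velocities along a path of measures

Fix $Q^0,Q^1$, a coupling $(H^0,H^1)$ of them and an event $B$. Put
$$V=(H^1-H^0)\mathbf 1_{B^c},\qquad\tau=\|V\|_{L^2}+\mathsf P(B).$$
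We may assume $\tau>0$. For $t\in[0,1]$ let $H^t=H^0+tV$ on $B^c$. On $B$, let $H^t$ equal $H^1$ with probability $t$ and $H^0$ otherwise. Let $Q^t$ be the law of $H^t$, and build the free model from $H=H^t$. The dependence on $t$ is usually suppressed. With $v_j(y)=\mathsf E[V\mid Y_j=y]$,
$$\partial_tp_j=-\operatorname{div}(p_jv_j)+\Phi_j*\nu,\qquad\nu=\mathsf P(H^1\in\cdot\,,B)-\mathsf P(H^0\in\cdot\,,B).\tag{7}$$
The function $n_j=(\Phi_j*|\nu|)/p_j$ satisfies $\mathsf En_j(Y_j)\le2\tau$.

Hold the outputs $Y_0,Z_j',U_j$ of the samplers fixed, and differentiate the remaining equations of (6) in $t$. The velocity $w_j$ of $Y_j$ satisfies
$$w_0=0,\qquad w_{j+1}=w_j+\kappa\sigma_j^2(\partial_t+w_j\cdot\nabla_y)S_j(Y_j,Z'_j).\tag{8}$$
This recursion also defines $w_j$ in the free model, where we now estimate it. Let $\mathcal F_j$ be generated by $Y_0,\dots,Y_j,Z'_0,\dots,Z'_{j-1}$. Let $\mathcal G_0$ be trivial and $\mathcal G_{j+1}=\mathcal F_j\vee\sigma(Z'_j)$. Then $w_j$ is $\mathcal G_j$-measurable.

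Fix $j$ and condition on $\mathcal F_j$. For a function $g$ of $z$, write $\langle g\rangle=\int g(z)q_j(Y_j,z)\,dz$ and $g^\circ=g-\langle g\rangle$. Put $\bar p(z)=p_{j+1}(Y_j+z)/p_j(Y_j)$, so that $q_j=\varphi_j\bar p$ and
$$S_j=\nabla\bar p/\bar p-\int\varphi_j\nabla\bar p=(\nabla\bar p/\bar p)^\circ .\tag{9}$$
The function $D_j=(\partial_t+w_j\cdot\nabla_y)\log q_j$ has $\langle D_j\rangle=0$. By (7), $D_j=D'_j+D''_j$, where
$$D'_j=\Big(\frac{w_j\cdot\nabla p_{j+1}-\operatorname{div}(p_{j+1}v_{j+1})}{p_{j+1}}\Big)^\circ,\qquad D''_j=\Big(\frac{\Phi_{j+1}*\nu}{p_{j+1}}\Big)^\circ,$$
and the fractions are evaluated at $Y_j+z$. Note that $\mathsf E\langle|D''_j|\rangle\le4\tau$. The derivative of $\bar p$ along the motion is $\bar pD_j$. Differentiating (9) therefore turns (8) into
$$w_{j+1}=w_j+\kappa\sigma_j^2\,\mathcal LD_j(Z'_j),\qquad\mathcal LD=\Big(\frac{\nabla(\bar pD)}{\bar p}\Big)^\circ-D\,\frac{\nabla\bar p}{\bar p}.$$

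**Lemma 3** *There is a constant $C_0=C_0(m)$ such that, for $D\in\{D'_j,D''_j\}$ and $s\in\{1,2\}$,*
$$\langle\mathcal LD\rangle=-\langle DS_j\rangle,\qquad\langle|\mathcal LD|^s\rangle\le C_0\sigma_j^{-s}\langle|D|^s\rangle .$$

**Proof:** The identity follows from (9) and $\langle D\rangle=0$.

The function $g=\bar pD$ is a linear combination of translates of $\Phi_{j+1}$ and of its first derivatives. Hence $\nabla g=\sigma_{j+1}^{-1}\chi_{j+1}*g$ by (5). A translation by $z'$ changes the weight $\varphi_j\bar p^{\,1-s}$ by a factor of at most $C\exp(2\sqrt{|z'|/\sigma_{j+1}})$. Minkowski's inequality and Lemma 2 now give
$$\int|\nabla g|^s\varphi_j\bar p^{\,1-s}\le C\sigma_j^{-s}\int|g|^s\varphi_j\bar p^{\,1-s}.$$
This says that $\langle|\nabla g/\bar p|^s\rangle\le C\sigma_j^{-s}\langle|D|^s\rangle$. The other term of $\mathcal LD$ is controlled by $|\nabla\bar p/\bar p|\le C/\sigma_j$. ■

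Fix $\kappa=1/(2C_0)$ and define
$$d_j=\sigma_j\,\mathsf E\big[\langle D_j'^{\,2}\rangle\mid\mathcal G_j\big]^{1/2}.$$
This quantity will measure the loss at scale $\sigma_j$. The next lemma is the main step. Its proof shows that a loss $d_j$ is accompanied by a decrease of order $d_j^2$ in the squared difference between $w_j$ and the local velocity of the measure.

**Lemma 4** *For every $t$, $\ \mathsf E\sup_j|w_j|+\mathsf E\big(\sum_jd_j^2\big)^{1/2}\le C\tau$.*

**Proof:** Let $M_j=v_j(Y_j)=\mathsf E[V\mid\mathcal F_j]$, $M_{-1}=\mathsf EV$ and $\Delta_j=M_j-M_{j-1}$. Then $\mathsf E[\Delta_j\mid\mathcal G_j]=0$ and $\sum_j\mathsf E|\Delta_j|^2\le\tau^2$. With $u=w_j-M_j$,
$$D'_j=S_j\cdot u-\zeta,\qquad\zeta=\Big(\frac{\nabla p_{j+1}}{p_{j+1}}\cdot(v_{j+1}-M_j)+\operatorname{div}v_{j+1}\Big)^\circ .$$
Differentiating $v_{j+1}=\big(\varphi_{j+1}*(p_{j+2}v_{j+2})\big)/p_{j+1}$ gives
$$\operatorname{div}v_{j+1}(Y_{j+1})=\mathsf E\big[\nabla\log\varphi_{j+1}(\xi_{j+1})\cdot\Delta_{j+2}\mid Y_{j+1}\big].$$
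Together with (5), this yields
$$\sigma_j^2\langle\zeta^2\rangle\le C\,\mathsf E\big[|\Delta_{j+1}|^2+|\Delta_{j+2}|^2\mid\mathcal F_j\big].$$

Let $w'_{j+1}=w_j+\kappa\sigma_j^2\mathcal LD'_j(Z'_j)$. By Lemma 3 and the choice of $\kappa$,
$$\begin{aligned}\mathsf E\big[|w'_{j+1}-M_j|^2\mid\mathcal F_j\big]&=|u|^2-2\kappa\sigma_j^2\langle D'_j(D'_j+\zeta)\rangle+\kappa^2\sigma_j^4\langle|\mathcal LD'_j|^2\rangle\\&\le|u|^2-\tfrac\kappa2\sigma_j^2\langle D_j'^{\,2}\rangle+\kappa\sigma_j^2\langle\zeta^2\rangle .\end{aligned}$$
Also $\mathsf E[|u|^2\mid\mathcal G_j]=|w_j-M_{j-1}|^2+\mathsf E[|\Delta_j|^2\mid\mathcal G_j]$. Set $I_j=C(|\Delta_j|^2+|\Delta_{j+1}|^2+|\Delta_{j+2}|^2)$ with $C$ large enough. Then
$$\mathsf E\big[|w'_{j+1}-M_j|^2\mid\mathcal G_j\big]+\tfrac\kappa2d_j^2\le|w_j-M_{j-1}|^2+\mathsf E[I_j\mid\mathcal G_j].\tag{10}$$

It remains to include $D''_j$, which is small only in $L^1$. Define
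$$T_j=\Big(|w_j-M_{j-1}|^2+\tfrac\kappa2\sum_{i<j}d_i^2+\sum_{i\ge j}\mathsf E[I_i\mid\mathcal G_j]\Big)^{1/2},$$
and let $T'_{j+1}$ be $T_{j+1}$ with $w'_{j+1}$ in place of $w_{j+1}$. By (10) and the case $s=1$ of Lemma 3,
$$T_0\le C\tau,\qquad\mathsf E[T_{j+1}'^{\,2}\mid\mathcal G_j]\le T_j^2,\qquad\mathsf E|T_{j+1}-T'_{j+1}|\le C\sigma_j\tau .$$

We finish with an auxiliary function in the manner of Burkholder [3]. For $x\ge0$ and $a>0$, let $\Theta(x,a)=a+x^2/a$ if $x\le a$, and $\Theta(x,a)=2x$ otherwise. It is 2-Lipschitz in $x$ and satisfies
$$a\le\Theta(x,a)=\Theta(x,\max\{a,x\})\le a+x^2/a .$$
With $T_j^*=\max\{\tau,T_0,\dots,T_j\}$ we obtain
$$\mathsf E\Theta(T_{j+1},T^*_{j+1})=\mathsf E\Theta(T_{j+1},T_j^*)\le\mathsf E\Big[T_j^*+\frac{T_{j+1}'^{\,2}}{T_j^*}\Big]+C\sigma_j\tau\le\mathsf E\Theta(T_j,T_j^*)+C\sigma_j\tau .$$
Summing over $j$ gives $\mathsf E\sup_jT_j\le C\tau$. Doob's inequality gives $\mathsf E\sup_j|M_j|\le2\tau$, and the lemma follows. ■

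### 4.3 Disagreement between neighboring runs

Put $a_j=\mathsf Ed_j$. By Lemma 4 and Minkowski's inequality, $\|(a_j)\|_{\ell^2}\le C\tau$. For $j\ge k\ge0$ define
$$R_j=|D_j(Z_j)|+\langle|D_j|\rangle+\frac{|w_{j+1}-w_j|}{\sigma_j},\qquad A_{jk}=\big\{|Z_i|>\tfrac12\sigma_i2^{(i-k)/4}\text{ for some }i\ge j\big\}.$$
Note that $A_{jk}\supseteq A_{j0}$, and that $\Gamma_j=1$ outside $A_{j0}$.

**Lemma 5** *For $j\ge k\ge0$ we have $\mathsf P(A_{jk}\mid\mathcal G_j)\le C16^{k-j}$, and*
$$\mathsf ER_j\le C(a_j/\sigma_j+\tau),\qquad\mathsf E[R_j\mathbf 1_{A_{jk}}]\le C(4^{k-j}a_j/\sigma_j+\tau).$$

**Proof:** Let $i\ge j\ge1$. The law of $\xi_i$ given $\mathcal G_j$ depends only on $Y_{j-1}$. The density of $Y_{j-1}-\xi_i$ has $\varphi_{j-1}$ as a convolution factor, so it obeys the first bound of (5) at scale $\sigma_{j-1}\ge2\sigma_i$. By Bayes' formula, the conditional density of $\xi_i$ is at most $C\varphi_i(z)\exp\sqrt{|z|/(2\sigma_i)}$. Thus $\mathsf P(|Z_i|>x\sigma_i\mid\mathcal G_j)\le Ce^{-c\sqrt x}$, and this bound is immediate when $j=0$. Summing over $i\ge j$ proves the first claim.

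Next, $R_j\le R'_j+R''_j$, where the two terms are formed from $D'_j$ and $D''_j$ respectively. Lemma 3 gives $\mathsf E[R_j'^{\,2}\mid\mathcal G_j]\le Cd_j^2/\sigma_j^2$ and $\mathsf ER''_j\le C\tau$. Apply the Cauchy–Schwarz inequality conditionally on $\mathcal G_j$. ■

Now compare the runs for $Q^t$ and $Q^{t'}$, where $|t'-t|=\delta$. They *split at level $-1$* if their values of $Y_0$ differ. Otherwise they *split at level $j$* if $j$ is the first index at which their pairs $(Z'_j,U_j)$ differ.

Constants implied by $O(\cdot)$ in the rest of this section may depend on the path and on the levels involved, but not on $t$, $\delta$ or the sample point. The supports of the $Q^t$ lie in one bounded set, so every derivative in $(t,y)$ of $p_j$ and of $p_j\eta_j$ is $O(p_j)$. Hence $S_j$ has bounded derivatives, $w_j=O(1)$, and all derivatives of $q_j$ and $\tilde q_j$ are $O(q_j)$. In particular, if the runs have not split before level $j$, then
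$$Y_j^{t'}=Y_j^t+(t'-t)w_j+O(\delta^2).\tag{11}$$

**Lemma 6** *The runs split at level $-1$ with probability at most $C\delta\tau+O(\delta^2)$. If $j\ge0$, and $A$ is either the sure event or one of the $A_{jk}$, then*
$$\mathbb P(\text{the runs split at level $j$ and $A$ occurs in run }t)\le C\delta\big(\mathsf E[R_j\mathbf 1_A]+\tau\big)+O(\delta^2).$$

**Proof:** The function $p_0\eta_0$ is the convolution of $Q^t$ with a kernel that, together with its gradient, is bounded by $C\Phi_0$. Hence $\int|\partial_t(p_0\eta_0)|\le C\tau$. Since $\int p_0\eta_0=\mathsf E\Gamma_0$, Lemma 1 gives the first claim.

For the second claim we use two comparisons between run $t$ and the free model.

(i) The law of $(Y_i,Z'_i)_{i\le j}$ in the run has density at most $C\eta_j(Y_j)$ with respect to its free law.

(ii) Given $Y_j$, or given $(Y_j,Z_j)$, the event $A$ is no more likely in the run than in the free model. Indeed, the reweighting factor $\Gamma_j$ is at most 1 on $A$ and equals 1 off $A$.

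Condition on the Poisson processes used before level $j$, and suppose that no split has occurred. By (11) and Lemma 1, the two values of $Z'_j$ differ with probability at most $2\delta\langle|D_j|\rangle+O(\delta^2)$. This event is conditionally independent of $A$.

If the two values agree, the weights passed to $\Pi_j$, viewed as functions of the increment $z$ in run $t$, differ by at most $\delta|\partial\tilde q_j|+O(\delta^2)q_j$. Here
$$\partial=\partial_t+w_j\cdot\nabla_y+(w_{j+1}-w_j)\cdot\nabla_z .$$
Write $\tilde q_j=q_j-e_j$, and note that $|\partial q_j|\le q_j(|D_j|+C|w_{j+1}-w_j|/\sigma_j)$. Apply Lemma 1. Its factor $1/\eta_j(Y_j)$ is cancelled by (i). Using (ii), and dropping $A$ in the terms that contain $e_j$, we bound the required probability by
$$C\delta\Big(\mathsf E[R_j\mathbf 1_A]+\mathsf E\int|\partial e_j(Y_j,z)|\,dz\Big)+O(\delta^2).\tag{12}$$

To estimate the integral, write
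$$p_j(y)e_j(y,z)=\int K(z,y+z-x)\,Q^t(dx),$$
where $K$ is the density of $(Z_j,\sum_{i>j}\xi_i)$ under $(1-\Gamma_j)\,d\mathsf P$. With $\xi'=\sum_{i>j+1}\xi_i$,
$$K(z,x)=\mathsf E\Big[\varphi_j(z)\varphi_{j+1}(x-\xi')\big(1-\gamma_j(z)\gamma_{j+1}(x-\xi')\Gamma_{j+2}\big)\Big].$$
The last factor and its gradient vanish on noise configurations outside $A_{j0}$. Therefore $K+\sigma_j|\nabla K|\le CK^*$, where $K^*$ is the density of the same pair under $\mathbf 1_{A_{j0}}d\mathsf P$. Moreover,
$$|\partial\log p_j|\le C\big(|w_j|+\mathsf E[|V|\mid Y_j]\big)/\sigma_j+n_j .$$
It follows that
$$\mathsf E\int|\partial e_j|\,dz\le\frac C{\sigma_j}\mathsf E\Big[\big(|w_{j+1}-w_j|+|w_j|+|V|+\mathsf E[|V|\mid Y_j]\big)\mathbf 1_{A_{j0}}\Big]+2\,\mathsf En_j(Y_j).$$
The term $|w_{j+1}-w_j|$ contributes at most $C\mathsf E[R_j\mathbf 1_A]$. Each of the other terms contributes at most $C\tau$, because $\mathsf P(A_{j0}\mid\mathcal G_j)\le C16^{-j}$, $\mathsf E|w_j|\le C\tau$ and $\|V\|_{L^2}\le\tau$. Substitute these bounds in (12). ■

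### 4.4 Proof of Theorem 2

Fix $k\ge0$. We first remove from $X_{Q^t}$ the increments that are negligible at scale $\sigma_k$. For $j\ge k$ let $r_{jk}=\sqrt{\sigma_j\sigma_k}$. Let $g_{jk}(z)=z\,(1-r_{jk}/|z|)_+$, with $g_{jk}(0)=0$; this map is 1-Lipschitz. For $j\ge2k$ every run has $|Z_j|\le\sigma_j^{3/4}\le r_{jk}$, so $g_{jk}(Z_j)=0$. Hence
$$\hat X^t=Y_k^t+\sum_{k\le j<2k}g_{jk}(Z_j^t)\qquad\text{satisfies}\qquad|X_{Q^t}-\hat X^t|\le\sum_{j\ge k}r_{jk}\le4\sigma_k .\tag{13}$$

Divide $[0,1]$ into steps of equal length $\delta$. Call a step *bad* if the runs at its endpoints split at a level $j<k$, or if they split at a level $k\le j<2k$ and $A_{jk}$ occurs in at least one of them.

Consider a step $[t,t+\delta]$ that is not bad. Terms of the sum in (13) at or beyond the splitting level vanish in both runs. Before that level, $Z_j$ changes by $\delta(w_{j+1}-w_j)+O(\delta^2)$. For small $\delta$, the corresponding term vanishes in both runs unless $|Z_j^t|>r_{jk}/2$, which implies $A_{jk}$. Since $|w_{j+1}-w_j|\le\sigma_kR_j$ for $j\ge k$,
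$$|\hat X^{t+\delta}-\hat X^t|\le\delta\sup_j|w_j^t|+\delta\sigma_k\sum_{k\le j<2k}R^t_j\mathbf 1_{A^t_{jk}}+O(\delta^2).\tag{14}$$

Summing over grid points $t$, put $\Omega=\delta\sum_t\sup_j|w_j^t|$ and $\bar a_j=\delta\sum_ta_j(t)$. The law of each run has density at most $1/\mathsf E\Gamma_0$ with respect to the free model. Thus $\mathbb E\Omega\le C\tau$ by Lemma 4, and we also have $\|\bar a\|_{\ell^2}\le C\tau$.

Bound the probability that some step is bad by Lemmas 5 and 6, applied from both endpoints. Apply Markov's inequality to the last two terms of (14), summed over the steps. With (13), this gives
$$\sigma_k\,\mathbb P(|X_{Q^0}-X_{Q^1}|>10\sigma_k)\le\sigma_k\mathbb P(\Omega>\sigma_k)+C(k+1)\sigma_k\tau+C\sum_j2^{-|j-k|}\bar a_j+O(\delta).$$
The first term on the right has sum over $k$ at most $2\mathbb E\Omega$. The second has sum at most $C\tau$. The third has $\ell^2$ norm at most $C\|\bar a\|_{\ell^2}$ by Young's inequality. Take the $\ell^2$ norm over $k\le k_0$, let $\delta\to0$, and then let $k_0\to\infty$. We obtain
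$$\sum_{k\ge0}\sigma_k^2\,\mathbb P(|X_{Q^0}-X_{Q^1}|>10\sigma_k)^2\le C\tau^2 .$$
Taking the infimum over $(H^0,H^1,B)$ proves (4) for finitely supported measures.

Finally, (4) implies $\mathbb P(|X_Q-X_{Q'}|>r)\le C\rho_p(Q,Q')/r$ for $r\le1$. The map $Q\mapsto X_Q$ is therefore uniformly continuous into the complete space of random vectors under convergence in probability. Finitely supported measures are $\rho_p$-dense, so the map extends to all $Q$, with $X_Q\sim Q$. For a general triple in (3), approximate $H$ and $H'$ in probability by finitely valued vectors, in such a way that $(H'-H)\mathbf 1_{B^c}$ is approximated in $L^2$. Inequality (4) passes to the limit by Fatou's lemma. ■

## 5 A matching lower bound

A rotating pair of antipodal atoms is a familiar obstruction to the stability of transport maps [15]. We place such a pair at every node of a binary tree and let the pairs rotate at independent random speeds. A stopping rule keeps the velocity of every atom bounded.

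**Theorem 3** *Let $m\ge2$, $0<\beta\le\frac1{12}$ and $r_j=4^{-j}$, and let $L$ be the largest integer with $r_L\ge3\beta$. Suppose $\alpha_1,\dots,\alpha_L\ge0$ and $\sum_j\alpha_j^2\le\beta^2$. There is a random pair $(Q,Q')$ of measures on the unit ball, taking finitely many values and always satisfying $W_\infty(Q,Q')\le\beta$, with the following property. For every coupling of these finitely many measures, independent of the pair,*
$$r_j\,\mathbb P(|X_Q-X_{Q'}|\ge r_j)\ge c\,\alpha_j,\qquad j=1,\dots,L,$$
*where $c>0$ is an absolute constant.*

**Proof:** All constants in this proof are absolute. Identify a plane in $\mathbf R^m$ with $\mathbf C$. A *node of level $j$*, $1\le j\le L$, is a word $u\in\{\pm1\}^{j-1}$, and a *leaf* is a word of length $L$. Given an angle $\theta_u$ for each node, define
$$x_\emptyset=0,\qquad x_{u\varepsilon}=x_u+\varepsilon r_je^{\mathrm i\theta_u}\quad(u\text{ of level }j,\ \varepsilon=\pm1).$$
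Let $Q_\theta$ be uniform on the positions of the leaves. Two leaves that first differ in letter $j$ are at distance at least $4r_j/3$.

*The flow.* Put $\lambda_j=c_0\sum_{i\le j}2^{i-j}\alpha_i$ and $\omega_j=\lambda_j/r_j$, where $c_0\le\frac18$ is chosen below. Then $\|\lambda\|_{\ell^2}\le2c_0\beta$, $\omega_{j+1}\ge2\omega_j$ and $\omega_j\le1$. Let the initial angles be uniform, let the $s_u$ be uniform on $[-1,1]$, and take all of these independent. For $u$ of level $j$, set
$$\dot\theta_u=\omega_js_ua_u,\qquad a_u=\mathbf 1\{|\dot x_u|\le\beta/4\},\qquad\dot x_{u\varepsilon}=\dot x_u+\mathrm i\varepsilon\lambda_js_ua_ue^{\mathrm i\theta_u},\qquad\dot x_\emptyset=0 .$$
Since $a_u$ depends only on the strict ancestors of $u$, the system is solved by successive integration:
$$\theta_u(t)=\theta_u(0)+\omega_js_u\tau_u(t),\qquad\tau_u(t)=\int_0^ta_u .$$
For fixed $s$, each angle is translated by a function of earlier angles, so the flow preserves the uniform measure. If $a_u=0$, all descendants of $u$ move with velocity $\dot x_u$. Every leaf therefore has speed at most $\beta/4+\max_j\lambda_j\le\beta/2$.

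*Nodes are rarely stopped.* Fix $\theta(0)$, a node $u$ and a time $T>0$. The velocity $\dot x_u(t)$ is a sum of increments, one for each strict ancestor $v$. If $v$ has level $l$, its increment has modulus at most $\lambda_l$. Given the variables $s$ at the strict ancestors of $v$, the conditional mean of this increment has modulus
$$\lambda_la_v(t)\,\Big|\tfrac12\int_{-1}^1se^{\mathrm isy}\,ds\Big|\le\lambda_la_v(t)\min\{y,2/y\},\qquad y=\omega_l\tau_v(t).$$
Because $dy=\omega_la_v\,dt$, the average of this bound over $[0,T]$ is at most $\lambda_lG(\omega_lT)$, where $G(0)=0$ and
$$G(x)=\frac1x\int_0^x\min\{y,2/y\}\,dy\le C\min\{x,x^{-1/2}\}.$$
The nonzero $\omega_l$ grow geometrically, so $\sum_lG(\omega_lT)\le C$. The centered increments are orthogonal. Hence
$$\frac1T\int_0^T\mathbb E\big[|\dot x_u(t)|\mid\theta(0)\big]dt\le C\|\lambda\|_{\ell^2}\le Cc_0\beta .$$
For small enough $c_0$, Markov's inequality gives $\mathbb E[T-\tau_u(T)\mid\theta(0)]\le T/20$, and therefore
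$$\mathbb P\big(\tau_u(T)<T/2\mid\theta(0)\big)\le\tfrac1{10}.\tag{15}$$

*Decorrelation.* Fix $j$ with $\alpha_j>0$ and let $T=\lceil8/\omega_j\rceil$. Suppose that a real function $F\in L^2$ of the angles has conditional mean zero given the angles of levels less than $j$. We claim that
$$\mathbb E\,F(\theta(0))F(\theta(T))\le\tfrac12\|F\|_2^2.\tag{16}$$
Order the nodes by level, breaking ties arbitrarily, and expand $F=\sum_uF_u$ in martingale differences. Only nodes of level at least $j$ occur. Given $s$ and the initial angles of the nodes preceding $u$, the final angles of those nodes are determined, while each of $\theta_u(0)$ and $\theta_u(T)$ is uniform. Thus all cross terms in (16) vanish.

For a diagonal term with $u$ of level $l\ge j$, condition on $(\theta_v(0),s_v)$ for all $v$ preceding $u$. Averaging over $s_u$ multiplies each nonzero Fourier mode in $\theta_u$ by a number of modulus at most $\varrho=\min\{1,1/(\omega_l\tau_u(T))\}$. Let $g(\theta)$ be the $L^2$ norm of $F_u$ in the variable $\theta_u$. The diagonal term is then at most $\mathbb E[\varrho\,g(\theta(0))g(\theta(T))]$. By (15),
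$$\mathbb E[\varrho^2\mid\theta(0)]\le\tfrac1{16}+\tfrac1{10}<\tfrac14 .$$
The Cauchy–Schwarz inequality and the invariance of the uniform measure bound the term by $\frac12\|F_u\|_2^2$. This proves (16).

*The pair of measures.* Let $[\theta]$ be obtained by rounding each angle down to a multiple of $\pi/n$, with $n$ so large that no leaf moves by more than $\beta/4$. Put $Q=Q_{[\theta(0)]}$ and $Q'=Q_{[\theta(1)]}$. Corresponding leaves are within distance $\beta$, so $W_\infty(Q,Q')\le\beta$.

Fix an outcome of the coupling, and let $\ell(\theta)$ be the leaf located at $X_{Q_{[\theta]}}$. For $v$ of level $j$, let $F_v(\theta)=\varepsilon$ if $\ell(\theta)$ begins with $v\varepsilon$, and let $F_v(\theta)=0$ if it does not begin with $v$.

Consider the map that adds $\pi$ to $\theta_v$ and exchanges the angles in the two subtrees below $v$. It preserves the uniform measure, the measure $Q_{[\theta]}$ and all angles of levels less than $j$, and it changes the sign of $F_v$. Hence (16) applies to $F_v$. Since $\sum_vF_v^2=1$,
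$$\mathbb E\sum_vF_v(\theta(0))F_v(\theta(T))\le\tfrac12 .$$
The sum equals 1 when $\ell(\theta(0))$ and $\ell(\theta(T))$ share their first $j$ letters, and it is never below $-1$. These prefixes therefore differ with probability at least $\frac14$.

By stationarity and the union bound, the prefixes at times 0 and 1 differ with probability at least
$$\frac1{4T}\ge\frac{\omega_j}{36}\ge\frac{c_0\alpha_j}{36r_j}.$$
When they do, $|X_Q-X_{Q'}|\ge4r_j/3-\beta\ge r_j$. Averaging over outcomes of the coupling completes the proof. ■

## 6 Optimal rates and the robust sampled problem

Call $\psi:[0,\infty)\to[0,\infty)$ a *doubling cost* if it is nondecreasing, constant on $[1,\infty)$, and satisfies $\psi(2r)\le K\psi(r)$ for some $K$ and all $r$. Define
$$\mathcal E_\psi(\beta)=\inf_{\{X_Q\}}\ \sup_{\rho_p(Q,Q')\le\beta}\mathbb E\,\psi(|X_Q-X_{Q'}|),$$
where the infimum is over simultaneous couplings.

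**Corollary 1** *For $m\ge2$ and $0<\beta\le\frac1{12}$,*
$$\mathcal E_\psi(\beta)\asymp\beta\Big(\int_\beta^1\frac{\psi(r)^2}{r^3}\,dr\Big)^{1/2},\tag{17}$$
*with constants depending only on $m$ and $K$. The coupling of Theorem 2 attains this order for all $\psi$ and $\beta$. The same holds if the measures are restricted to the unit ball, and if $\rho_p$ is replaced by $W_s$ for any $2\le s\le\infty$.*

**Proof:** Let $d=|X_Q-X_{Q'}|$, and allow constants to depend on $K$. The doubling property gives
$$\mathbb E\psi(d)\le\psi(2\beta)+C\int_\beta^1\psi(r)\,\mathbb P(d>r)\,\frac{dr}r .$$
The first term is at most a constant times the right side of (17), as one sees by integrating over $[\beta,2\beta]$. The second obeys the same bound by the Cauchy–Schwarz inequality and (4), since $\rho_*\le2\beta$ in every case.

For the lower bound, put $\psi_j=\psi(r_j)$ for $j\le L$, $\psi_{L+1}=0$ and $b_j=(\psi_j-\psi_{j+1})/r_j$. Since $\psi_j/r_j=\sum_{i\ge j}4^{j-i}b_i$ and $r_L<12\beta$,
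$$\|b\|_{\ell^2}^2\ge c\sum_{j\le L}(\psi_j/r_j)^2\ge c\int_\beta^1\psi(r)^2r^{-3}dr .$$
We may assume $b\ne0$. Apply Theorem 3 with $\alpha=\beta b/\|b\|_{\ell^2}$. For its random pair,
$$\mathbb E\psi(d)\ge\sum_j(\psi_j-\psi_{j+1})\,\mathbb P(d\ge r_j)\ge c\beta\|b\|_{\ell^2}.$$
Some value of the pair attains this bound. It is admissible because $\rho_p$ and $W_s$ are both at most $W_\infty$. ■

The choice $\psi(r)=\min\{r,1\}$ shows that the simultaneous form of (2) has order $\beta\sqrt{\log(1/\beta)}$. Letting $\beta\to0$ in (17) gives the integral criterion stated in the introduction. The assumption $m\ge2$ is needed: on the line, the quantile coupling attains $W_1$ for every pair and so satisfies (2) itself.

**Remark 1** For measures on the grid $\{0,\dots,s\}^m$, $s\ge2$, distinct samples are at least 1 apart. Rescaling the grid to diameter 1 and applying the Cauchy–Schwarz inequality to (4) gives a coupling with
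$$\mathbb E|X_Q-X_{Q'}|\le C\sqrt{\log s}\;W_2(Q,Q').$$
With $W_1$ on the right and $m\ge2$, a factor of order $\log s$ is necessary [9].

We return to problem (1). A *scenario generator* is a family of random vectors $H_i(Q)\sim Q$, $i=1,\dots,N$, defined on one probability space for all central measures $Q$ on the unit ball. Put $f_\lambda(x,h)=\sup_{|z-h|\le\lambda}f(x,z)$. The average change in the constraints of (1), when $Q$ is replaced by $Q'$, is
$$\mathcal D(Q,Q')=\frac1N\sum_{i=1}^N\sup_{x\in\mathcal X}\big|f_\lambda(x,H_i(Q))-f_\lambda(x,H_i(Q'))\big| .$$

**Corollary 2** *Let $m\ge2$.*

*(a) There is a scenario generator whose scenarios are independent for each $Q$, and for which*
$$\mathbb E\mathcal D(Q,Q')\le C\beta\sqrt{\log(1/\beta)}$$
*whenever $\rho_p(Q,Q')\le\beta\le\frac1{12}$ and $f$ is 1-Lipschitz in $h$.*

*(b) Let $f(x,h)=h^Tx$ and let $\mathcal X$ be the unit ball. For every scenario generator and every $0<\beta\le\frac1{12}$, there are $Q,Q'$ with $\rho_p(Q,Q')\le\beta$ and*
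$$\mathbb E\mathcal D(Q,Q')\ge c\beta\sqrt{\log(1/\beta)}.$$

**Proof:** For (a), use $N$ independent copies of the coupling in Theorem 2. The function $f_\lambda$ is 1-Lipschitz in $h$ and all distances are at most 2, so Corollary 1 applies with $\psi(r)=\min\{r,1\}$.

In (b), the $i$th supremum equals $|H_i(Q)-H_i(Q')|$. The random pair used in Corollary 1 does not depend on the coupling, so its lower bound holds for every $i$. Average over $i$ and choose a value of the pair that attains the mean. ■

For each fixed $Q$, the generator in (a) produces IID scenarios. Sample size guarantees for (1) therefore apply to it unchanged.

## 7 Conclusion

In fixed dimension $m\ge2$, Theorems 2 and 3 determine up to constants how well one coupling can serve all pairs of measures that are close in the Prohorov metric. The losses at different scales add in $\ell^2$, and for the expected distance the price of simultaneity is a factor $\sqrt{\log(1/\beta)}$. The guarantee is for each pair separately: the event on which two samples are far apart depends on the pair.

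Three questions remain open. We have not tracked the dependence of the constant in (4) on $m$. The proof uses square integrability of the displacement, so it does not decide whether (4) holds with $W_s$, $1<s<2$, on the right. Finally, the construction evaluates smoothed densities and their scores at every scale, and we have not analyzed the computational cost of approximating it.
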